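\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[a4paper,margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\rd}{\operatorname{rd}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{\emph{The proof of #1.}}}

\begin{document}

\begin{center}
{\large\bf Storage limits and optimal subsampling for generalized estimating equations in growing-dimensional longitudinal data}\\[2mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Longitudinal data arrive in waves, so the correlation that generalized estimating equations (GEE) exploit links records observed at different times. We determine how much must be stored between waves in order to use it. For a marginal regression model with $n$ individuals and $p$ Gaussian covariates, where $p\to\infty$ and $p/n\to0$, we study the minimax risk over all algorithms that carry $M$ bits from one wave to the next. This class contains online updating and every wave-by-wave subsampling rule, combined with any estimator. We prove that the risk has three plateaus, separated by sharp thresholds at $M\asymp n$ and $M\asymp np$, and we give its exact constant on each. In the linear model the plateaus correspond to GEE with a diagonal, a triangular and a full weight matrix. For first-order transition models we also find the exact risk across the first threshold when the covariates are serially independent, and across the second when they are autoregressive. At the second threshold an optimal algorithm keeps the individuals for whom a conditional variance exceeds a cutoff, and stores each of them with its own precision.
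\end{abstract}

\section{Introduction}

Longitudinal studies follow the same individuals through a sequence of waves. The generalized estimating equations (GEE) of Liang \& Zeger (1986) are the standard way to fit a marginal regression model to such data. They are consistent under any working correlation, and the reason to choose one other than independence is efficiency. Wang (2011) developed the theory when the number $p$ of covariates grows with the number $n$ of individuals.

When $n$ and $p$ are both large, storage becomes part of the statistical problem. Online updating replaces past data by summary statistics (Schifano et al.\ 2016; Luo \& Song 2020), and subsampling keeps a small informative part of them (Wang et al.\ 2018; Yu et al.\ 2022). For GEE in growing dimension, Li et al.\ (2025) derived A- and L-optimal Poisson probabilities for sampling $r$ individuals and gave a normal limit when $p^3/r\to0$. Their probabilities depend on complete trajectories, so they can be evaluated only after every wave has been collected and kept. The streaming method of Luo et al.\ (2023) proceeds wave by wave, but it carries forward the latest record of every individual. For independent records a small summary suffices for full efficiency. These papers leave open whether the same is true of longitudinal data and, if not, what should be kept.

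Memory lower bounds are available for streams of independent observations (Steinhardt \& Duchi 2015; Wu et al.\ 2026). The work closest to our problem concerns correlated observations held at different terminals (Zhang \& Berger 1988; Han \& Amari 1998). For two terminals with finite alphabets and vanishing rate, Amari (1989) identified the available information with that in the marginal empirical distributions. Our first plateau is a counterpart of this result. Hadar et al.\ (2019) found the communication cost of estimating a correlation, and Tan \& Han (2026) treated sparse covariance matrices. Our lower bounds start from a van Trees argument (Gill \& Levit 1995), as do those of Barnes et al.\ (2020). Our sharp upper bounds use coding with side information (Wyner \& Ziv 1976) in the form due to Li \& Anantharam (2021).

To our knowledge, the minimax risk of longitudinal regression under a storage constraint has not been determined before. We make three contributions. (i) For a general marginal model we show that the risk has three plateaus and compute them. (ii) We show that the thresholds $n$ and $np$ between the plateaus are sharp, and that Poisson subsampling combined with running sums reaches both. (iii) For transition models we find the exact risk across the thresholds and an optimal rule for selecting individuals. For example, take $m$ waves, normal AR(1) errors with correlation $\rho$, and serially independent covariates. The minimax mean squared error with $M$ bits is then
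\begin{equation}\label{ar1}
(1+o(1))\,\frac pn\left[m+(m-1)\frac{\rho^2}{1-\rho^2}\left(2-4^{-M/n}-4^{-M/(np)}\right)\right]^{-1}.
\end{equation}
Half of the information gained from the correlation is thus recovered with order $n$ bits. The other half needs order $np$ bits, the size of a whole wave.

Section 2 sets up the problem and establishes the plateaus and thresholds. Section 3 gives the exact trade-offs and an algorithm that attains the second of them. Section 4 evaluates the results for three standard correlation structures. All proofs are in the Appendix.

\section{Storage-constrained estimation based on generalized estimating equations}

\subsection{Generalized estimating equations under a storage constraint}

Let $y_{ij}\in\R$ and $x_{ij}\in\R^p$ be the response and covariates of individual $i=1,\dots,n$ at wave $j=1,\dots,m$. Here $m\ge2$ is fixed and $p=p_n$. Write $Y_i=(y_{i1},\dots,y_{im})^T$, $X_i=(x_{i1},\dots,x_{im})^T$ and $\eta_i=X_i\beta$. Individuals are independent, and we drop the index $i$ for a generic one. Each covariate has the $m\times m$ correlation matrix $K$ over time. Given $X$, the vector $Y$ has a density $f(y\mid\eta)$ with respect to a $\sigma$-finite measure $\nu$, with marginal means $g(\eta_j)$.

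Put $s=\nabla_\eta\log f(Y\mid\eta)$, so that the score for $\beta$ is $\sum_iX_i^Ts_i$. In the normal linear model $Y=\eta+\epsilon$, where $\epsilon\sim N(0,R)$ and $R$ is a correlation matrix, we have $s=R^{-1}\epsilon$. The score is then the GEE with the true correlation.

Let $\mathcal D_j=\{(x_{ij},y_{ij})\}_{i=1}^n$ denote wave $j$. An \emph{$M$-bit algorithm} computes
\[
S_j=\Phi_j(S_{j-1},\mathcal D_j,\omega)\quad(1\le j<m),\qquad
\hat\beta=\Phi_m(S_{m-1},\mathcal D_m,\omega),
\]
where $S_0$ is constant and each $S_j$ takes at most $2^M$ values. The maps $\Phi_j$ are arbitrary measurable functions. The random seed $\omega$ is independent of the data and is not charged for. Computation and workspace within a wave are unrestricted.

The information in a nonlinear model depends on $\|\beta\|$. We therefore fix $\gamma>0$ and any sequence $0\le\delta_n\to0$, and let $\mathcal B_n=\{\beta:|\|\beta\|-\gamma|\le\delta_n\}$. The direction of $\beta$ is unrestricted. Define the \emph{attainable information} $J_n(M)$ by
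\[
\inf_{M\text{-bit algorithms}}\ \sup_{\beta\in\mathcal B_n}E\|\hat\beta-\beta\|^2=\frac{p}{n\,J_n(M)}.
\]

Let $\zeta_j=(\eta_j,y_j)$, $\zeta_{\le j}=(\zeta_1,\dots,\zeta_j)$ and $\zeta=\zeta_{\le m}$. Expectations of functions of $\zeta$ are taken at $\|\beta\|=\gamma$. For an $\R^m$-valued function $a(\zeta)$ put $\|a\|_K^2=E(a^TKa)$. Among the functions of finite norm consider the closed subspaces
\[
\mathcal L_0=\{a:a_j=a_j(\zeta_j)\},\qquad
\mathcal L_1=\{a:a_j=a_j(\zeta_{\le j})\},\qquad
\mathcal L_2=\{a:a_j=a_j(\zeta)\}.
\]
In an estimating function $\sum_jx_ja_j$, the weight of $x_j$ may use the present wave only, the present and the past, or all waves, respectively. With $\Pi_\ell$ the orthogonal projection onto $\mathcal L_\ell$, define
\[
I_\ell=\|\Pi_\ell s\|_K^2,\qquad \ell=0,1,2.
\]
Then $I_0\le I_1\le I_2=\|s\|_K^2$.

\subsection{Poisson subsampling algorithm}

All our algorithms take one scoring step from a pilot. Let $\rd$ denote rounding to the lattice $(2\sqrt p/n)\mathbb Z^p$. Fix a small $\varphi>0$, and put $n_0=\lceil\varphi n\rceil$ and $n_1=n-n_0$. From the first wave compute
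\begin{equation}\label{pilot}
v=\rd\Big(\frac1{n_0}\sum_{i\le n_0}x_{i1}y_{i1}\Big),\qquad u=\frac v{\|v\|},\qquad \hat t=\chi^{-1}(\|v\|).
\end{equation}
Here $\chi(t)=E\{Ng(tN)\}$ with $N$ standard normal, and $\|v\|$ is truncated to $[\chi(\gamma/2),\chi(2\gamma)]$ before $\chi$ is inverted. If $v=0$, take any unit vector $u$. The estimate of $\zeta_{ij}$ is $\tilde\zeta_{ij}=(\gamma x_{ij}^Tu,y_{ij})$.

Suppose $\Psi_i$ equals $X_i^Ta$ plus centered rounding noise, with $a$ evaluated at $\tilde\zeta_i$. Put $c=E(a^TKs)$, averaging also over any randomization in $a$. The estimator is
\begin{equation}\label{est}
\hat\beta=\hat t\,u+\frac1{c\,n_1}(\Id-uu^T)\sum_{i>n_0}\Psi_i,
\end{equation}
projected onto the ball of radius $2\gamma$. The second term is kept as a running sum, rounded after each wave.

Fix a finite partition of $\R^2$, and call the cell containing $\tilde\zeta_{ij}$ its \emph{label}. Choose bounded $a^{(\ell)}\in\mathcal L_\ell$ for $\ell=0,1,2$, with $a^{(1)}$ and $a^{(2)}$ depending only on the labels. Choose also probabilities $\pi_0+\pi_1+\pi_2=1$ and a step $\Delta>0$.

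\paragraph*{Algorithm 1} Nested Poisson Subsampling Algorithm.
\begin{itemize}
\item \textbf{Step 1:} Compute the pilot \eqref{pilot}. Using the seed, assign each individual $i>n_0$ independently to level $\ell$ with probability $\pi_\ell$.
\item \textbf{Step 2:} At wave $j$, add the term $x_{ij}a_j^{(\ell)}$ of $\Psi_i$ for each individual of level $\ell\le1$. Store the labels at levels 1 and 2. At level 2, also store $\lfloor x/\Delta+\upsilon\rfloor$ for each covariate value $x$, where the $\upsilon$ are independent uniform variables on $[0,1]$ taken from the seed. Reconstruct $x$ by $\check x=\Delta(\lfloor x/\Delta+\upsilon\rfloor+1/2-\upsilon)$. At the last wave add $\Psi_i=\sum_j\check x_{ij}a_j^{(2)}$ for each individual of level 2, and return \eqref{est}.
\end{itemize}

We impose the following conditions.
\begin{itemize}
\item[(C1)] The columns of $X$ are independent $N(0,K)$ vectors, and $K$ is a fixed positive definite correlation matrix.
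\item[(C2)] The map $\eta\mapsto f(\cdot\mid\eta)$ is continuously differentiable into $L^1(\nu)$, with gradient $sf$. The function $g$ is continuously differentiable. For some constant $C$ we have $0<g'(t)\le Ce^{C|t|}$ and $E(\|s\|^2+\|Y\|^8\mid\eta)\le Ce^{C\|\eta\|}$.
\item[(C3)] $p\to\infty$, $p/n\to0$, and $M=M_n\ge M_0:=5p\log_2(n/p)$.
\end{itemize}

Condition (C1) describes time-varying covariates. A known covariance between the covariates can be removed by a linear change of $\beta$, with the corresponding change of loss. Condition (C2) places no structure on the within-subject dependence. It covers the normal linear model, the multivariate probit model and the marginal logistic model of Azzalini (1994). In (C3), $M_0=o(n)$ is the space needed for the pilot and the running sum.

\begin{theorem}\label{t1}
Under (C1)--(C3), we have $I_0>0$ and
\[
J_n(M)\longrightarrow
\begin{cases}
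I_0&\text{if }M/n\to0,\\
I_1&\text{if }M/n\to\infty\text{ and }M/(np)\to0,\\
I_2&\text{if }M/(np)\to\infty.
\end{cases}
\]
Algorithm 1 with $\pi_\ell=1$ comes arbitrarily close to $I_\ell$ in the corresponding case.
\end{theorem}

\begin{theorem}\label{t2}
Assume (C1)--(C3). If $I_0<I_1$, then $\liminf J_n(M)>I_0$ if and only if $\liminf M/n>0$. If $I_1<I_2$, then $\liminf J_n(M)>I_1$ if and only if $\liminf M/(np)>0$. In both cases the improvement is achieved by Algorithm 1.
\end{theorem}

Suppose $K=\Id$ and the law of $y_j$ given $X$ is a generalized linear model in $\eta_j$. Then $(\Pi_0s)_j=E(s_j\mid\zeta_j)$ is the marginal score. Theorem \ref{t1} therefore says that \emph{no algorithm with $o(n)$ bits improves on working independence, even if it knows the true dependence}. For any $K$, a subsample of $o(n)$ individuals stored at bounded precision occupies $o(np)$ bits. It cannot raise the information above $I_1$, however it is selected and analyzed.

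In the normal linear model $\Pi_\ell s=W_\ell\epsilon$, where $W_0$ is diagonal, $W_1$ is lower triangular and $W_2=R^{-1}$. Storage thus determines which entries of the GEE weight matrix can be used. With $\circ$ the entrywise product,
\begin{equation}\label{lin}
I_0=\mathbf 1^T(K\circ R)^{-1}\mathbf 1,\qquad I_2=\tr(KR^{-1}),\qquad
I_1=\sum_{j=1}^m\frac1{\Var(\epsilon_j\mid\epsilon_{<j})}\ \text{ if }K=\Id.
\end{equation}
Moreover $I_1<I_2$ for every $K$ and every nondiagonal $R$.

\section{Optimal Storage Algorithm}

\subsection{Optimal Storage Strategy}

Split the weight of $x_j$ into the part determined by wave $j$ and its past, and the remainder:
\[
s_j^-=E(s_j\mid\zeta_{\le j}),\qquad s_j^+=s_j-s_j^-,\qquad h_j=\Var(s_j\mid\zeta_{\le j}).
\]
Given $b\in(0,\infty)$, define the cutoff $T_j$ by
\[
E\log_4^+(h_j/T_j)=b,
\]
where $\log^+$ is the positive part of the logarithm. The solution is unique unless $h_j=0$ almost surely, in which case we set $T_j=0$. For the exact trade-offs we consider first-order transition models.
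\begin{itemize}
\item[(C4)] $K_{jk}=\theta^{|j-k|}$ with $|\theta|<1$, and
\[
f(y\mid\eta)=f_1(y_1\mid\eta_1)\prod_{j=2}^mf_j(y_j\mid y_{j-1},\eta_{j-1},\eta_j).
\]
Each factor is a density in $y_j$, is differentiable in $\eta$ in the sense of (C2), and has square-integrable scores.
\end{itemize}
Examples are normal AR(1) errors and Azzalini's binary model. Under (C4), $\zeta_1,\dots,\zeta_m$ is a Markov chain. Also $s_j^-=\partial\log f_j/\partial\eta_j$ is a function of $(\zeta_{j-1},\zeta_j)$, and $s_j^+=\partial\log f_{j+1}/\partial\eta_j$ is a function of $(\zeta_j,\zeta_{j+1})$.

\begin{theorem}\label{t3}
Under (C1)--(C4), if $M/(np)\to b\in(0,\infty)$, then
\[
J_n(M)\longrightarrow I_2-(1-\theta^2)\sum_{j<m}E(h_j\wedge T_j).
\]
\end{theorem}

The optimal rule discards the covariates of the individuals with $h_j\le T_j$. It stores those of the others with $\log_4(h_j/T_j)$ bits per covariate. This allocation is the reverse water-filling of rate distortion theory (Cover \& Thomas 2006). The A- and L-optimal probabilities of Li et al.\ (2025) favor individuals with large realized scores. Here the known part of the score goes into the running sum at no cost, and an individual is worth keeping according to the variance of the part still to come.

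To describe the first threshold, let $\MI$ denote mutual information in bits. Put $F_1(\alpha)=E(s_1^-)^2$, and for $j\ge2$ let
\[
F_j(\alpha)=\sup\Big\{E\big[\{E(s_j^-\mid\zeta_j,V)\}^2\big]:\ \MI(V;\zeta_{j-1}\mid\zeta_j)\le\alpha\Big\}.
\]
The supremum is over variables $V$ generated from $\zeta_{j-1}$ by a Markov kernel. Thus $E(s_j^-)^2-F_j$ is the Wyner--Ziv distortion-rate function for estimating $s_j^-$.

\begin{theorem}\label{t4}
Under (C1)--(C4) with $\theta=0$, if $M/n\to\alpha\in(0,\infty)$, then
\[
J_n(M)\longrightarrow\sum_{j=1}^mF_j(\alpha).
\]
\end{theorem}

For normal AR(1) errors and $K=\Id$, Theorems \ref{t1}, \ref{t3} and \ref{t4} combine to give \eqref{ar1} for every sequence $M\ge M_0$.

\subsection{Two-Step Algorithm}

We now describe the algorithm behind Theorem \ref{t3}. Using a fine partition, choose functions of the labels $\bar s_j^-$, $\bar s_j^+$ and $b_j\ge0$ that approximate $s_j^-$, $s_j^+$ and $\log_4^+(h_j/T_j)$. Each depends on the same waves as its target, and $Eb_j<b$. Put
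\[
\lambda_j=1-4^{-b_j},\qquad \sigma_j^2=(1-\theta^2)(1-\lambda_j)/\lambda_j.
\]
A subscript $i$ indicates evaluation at $\tilde\zeta_i$.

\paragraph*{Algorithm 2} Two-Step Algorithm.
\begin{itemize}
\item \textbf{Step 1:} Compute the pilot \eqref{pilot} from the first wave.
\item \textbf{Step 2:} At wave $j$, store the labels. For the individuals with $b_{ij}>0$, jointly encode $\check x_{ij}=x_{ij}+\sigma_{ij}N_{ij}$, with $N_{ij}\sim N(0,\Id)$, by the code of Lemma \ref{l5}. At wave $j+1$, decode these vectors with the help of the new covariates and erase the message. Accumulate
\begin{equation}\label{psi}
\Psi_i=\sum_{j\le m}x_{ij}\bar s_{ij}^-+\sum_{j<m}\big\{\lambda_{ij}\check x_{ij}+(1-\lambda_{ij})\theta x_{i,j+1}\big\}\bar s_{ij}^+,
\end{equation}
and return \eqref{est}.
\end{itemize}

Without the Markov property, $s_j^+$ may depend on all later waves, and the messages must be kept until the end. The allocation remains optimal up to this factor in storage.

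\begin{theorem}\label{t5}
Assume (C1)--(C3), and let $\kappa=\lambda_{\min}(K)$. If $M/(np)\to b\in(0,\infty)$, then
\[
\limsup J_n(M)\le I_2-\kappa\sum_{j<m}E(h_j\wedge T_j).
\]
If $K=\Id$, the right side is at most $\liminf J_n((m-1)M)$. For any $K$, if $I_1<I_2$, then $J_n(M)\to I_2$ if and only if $M/(np)\to\infty$.
\end{theorem}

\section{Numerical Illustration}

Table 1 evaluates \eqref{lin} with $K=\Id$. It uses $m=5$, correlation parameter $0.5$, and the three structures in the simulations of Li et al.\ (2025). For MA(1) the parameter is the lag-one correlation. The entries are computed from the formulas and are not simulated.

\begin{table}[h]
\centering
\caption{Information on the three plateaus, and limiting mean squared error relative to the full data.}
\medskip
\begin{tabular}{lccccc}
\toprule
True correlation & $I_0$ & $I_1$ & $I_2$ & $I_2/I_0$ & $I_2/I_1$\\
\midrule
EX    & 5 & 7.10 & 8.33  & 1.67 & 1.17\\
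AR(1) & 5 & 6.33 & 7.67  & 1.53 & 1.21\\
MA(1) & 5 & 7.10 & 11.67 & 2.33 & 1.64\\
\bottomrule
\end{tabular}
\end{table}

For AR(1), formula \eqref{ar1} shows that one bit per individual raises the information from $5$ to $6$. One bit per covariate value of a single wave raises it to $22/3$, against $23/3$ for the full data.

The results have several limitations. They concern Gaussian, time-varying covariates and data that arrive in time order. The lower bounds hold even when $f$, $K$ and $\gamma$ are known, but the algorithms use this knowledge. Algorithm 1 needs only scalar rounding and sums, whereas the codes that attain the exact curves are not computationally efficient. Outside (C4), with $m\ge3$, we have not determined the exact curves between the plateaus. That problem resembles the cascade coding problem of Cuff et al.\ (2009).

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

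Amari, S. (1989). Fisher information under restriction of Shannon information in multi-terminal situations. \emph{Ann. Inst. Statist. Math.} 41, 623--648.

Azzalini, A. (1994). Logistic regression for autocorrelated data with application to repeated measures. \emph{Biometrika} 81, 767--775.

Barnes, L. P., Han, Y. \& \"Ozg\"ur, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. \emph{J. Mach. Learn. Res.} 21(236).

Cover, T. M. \& Thomas, J. A. (2006). \emph{Elements of Information Theory}, 2nd ed. Wiley.

Cuff, P., Su, H.-I. \& El Gamal, A. (2009). Cascade multiterminal source coding. \emph{Proc. IEEE Int. Symp. Inform. Theory}.

Gill, R. D. \& Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.

Hadar, U., Liu, J., Polyanskiy, Y. \& Shayevitz, O. (2019). Communication complexity of estimating correlations. arXiv:1901.09100.

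Han, T. S. \& Amari, S. (1998). Statistical inference under multiterminal data compression. \emph{IEEE Trans. Inform. Theory} 44, 2300--2324.

Li, C., Zhang, J. \& Yuan, X. (2025). Optional subsampling for generalized estimating equations in growing-dimensional longitudinal data. arXiv:2508.20803.

Li, C. T. \& Anantharam, V. (2021). A unified framework for one-shot achievability via the Poisson matching lemma. \emph{IEEE Trans. Inform. Theory} 67, 2624--2651.

Liang, K.-Y. \& Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. \emph{Biometrika} 73, 13--22.

Luo, L. \& Song, P. X.-K. (2020). Renewable estimation and incremental inference in generalized linear models with streaming data sets. \emph{J. R. Stat. Soc. B} 82, 69--97.

Luo, L., Wang, J. \& Hector, E. C. (2023). Statistical inference for streamed longitudinal data. \emph{Biometrika} 110, 841--858.

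Schifano, E. D., Wu, J., Wang, C., Yan, J. \& Chen, M.-H. (2016). Online updating of statistical inference in the big data setting. \emph{Technometrics} 58, 393--403.

Steinhardt, J. \& Duchi, J. (2015). Minimax rates for memory-bounded sparse linear regression. \emph{Proc. Conf. Learning Theory}.

Tan, J. Y. \& Han, G. (2026). Information-theoretic bounds for sparse covariance estimation in the vertical-split distributed model. arXiv:2606.07124.

Wang, H., Zhu, R. \& Ma, P. (2018). Optimal subsampling for large sample logistic regression. \emph{J. Amer. Statist. Assoc.} 113, 829--844.

Wang, L. (2011). GEE analysis of clustered binary data with diverging number of covariates. \emph{Ann. Statist.} 39, 389--417.

Wu, Z., Wang, Z. \& Deng, M. (2026). The cost of working memory in streaming mean estimation. arXiv:2610.39540.

Wyner, A. D. \& Ziv, J. (1976). The rate-distortion function for source coding with side information at the decoder. \emph{IEEE Trans. Inform. Theory} 22, 1--10.

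Yu, J., Wang, H., Ai, M. \& Zhang, H. (2022). Optimal distributed subsampling for maximum quasi-likelihood estimators with massive data. \emph{J. Amer. Statist. Assoc.} 117, 265--276.

Zhang, Z. \& Berger, T. (1988). Estimation via compressed information. \emph{IEEE Trans. Inform. Theory} 34, 198--211.

\endgroup

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We first establish five lemmas. The first three give the lower bounds on the risk, and the last two give the upper bounds. Conditions (C1)--(C3) hold throughout.

Rounding by $\rd$ moves a vector by at most $p/n$. By comparing volumes, the ball of radius $n/p$ contains at most $(5n^2/p^2)^p$ lattice points. For large $n$, two such points and an overflow flag therefore fit in $M_0$ bits.

For the lower bounds, fix $\beta$ with $\|\beta\|=\gamma$ and put $q=p-1$. Let the columns of $O$ be an orthonormal basis of the orthogonal complement of $\beta$. Let $Z_j$ be the $n\times q$ matrix with rows $z_{ij}^T=x_{ij}^TO$, and let $Z=(Z_1,\dots,Z_m)$. Boldface collects a quantity over individuals. Thus $\boldsymbol\zeta_j=(\zeta_{ij})_{i\le n}$, and $\mathbf w=(w(\zeta_i))_{i\le n}$ for a function $w$. Then $Z$ is independent of $\boldsymbol\zeta$, and wave $j$ is a function of $(Z_j,\boldsymbol\zeta_j)$. The score in the directions $O$ is
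\[
U=\sum_{j=1}^mZ_j^T\mathbf s_j.
\]
For any $a\in\mathcal L_2$ we have $E\|\sum_jZ_j^T\mathbf a_j\|^2=nq\|a\|_K^2$, and in particular $E\|U\|^2=nqI_2$.

Call an algorithm \emph{compressed} if $\hat\beta$ is a function of a last state $S_m$ that takes at most $2^M$ values. All $o(\cdot)$ terms in the lower bounds are uniform over algorithms and over the sphere $\|\beta\|=\gamma$, on which the law of $\zeta$ is constant.

\begin{lemma}\label{l1}
If $E\|E(U\mid S_m,\omega)\|^2\le nq\{J+o(1)\}$ for all compressed algorithms, then $\limsup J_n(M)\le J$.
\end{lemma}

\pf{Lemma \ref{l1}}
Given any algorithm, project its output onto the ball of radius $\gamma$ and round it. This gives a compressed algorithm. Its root risk on the sphere is larger by at most $p/n=o(\sqrt{p/n})$. Let $\mathcal R$ be its maximal risk on the sphere.

By (C2), $F(\beta)=E_\beta\hat\beta$ is continuously differentiable. Since $O^T\beta=0$, its tangential divergence is
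\[
E\langle O^T\hat\beta,U\rangle=E\langle O^T(\hat\beta-\beta),E(U\mid S_m,\omega)\rangle
\le\sqrt{\mathcal R\,nq\{J+o(1)\}}.
\]
By the divergence theorem on the sphere, the average of the left side equals $q/\gamma^2$ times the average of $\langle F(\beta),\beta\rangle$. Also $\langle F(\beta),\beta\rangle\ge\gamma^2-\gamma\sqrt{\mathcal R}$. Hence
\[
q\le\sqrt{\mathcal R}\,\Big[\sqrt{nq\{J+o(1)\}}+q/\gamma\Big].
\]
The claim follows because $q=o(\sqrt{nq})$ and $q/p\to1$.

\begin{lemma}\label{l2}
(i) Let $G$ be an $n\times q$ standard normal matrix with rows $G^{(i)}$. Let $S$ be any variable with at most $2^M$ values, and put $d_i=q^{-1}E\|G^{(i)}-E(G^{(i)}\mid S)\|^2$. Then
\begin{equation}\label{rate}
0<d_i\le1,\qquad \sum_{i=1}^n\log_4(1/d_i)\le M/q.
\end{equation}
(ii) If random $d_1,\dots,d_n$ satisfy \eqref{rate} almost surely and $M/(np)\to b\in(0,\infty)$, then
\[
\sum_iE(h_{ij}d_i)\ge n\{E(h_j\wedge T_j)-o(1)\}.
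\]
\end{lemma}

\pf{Lemma \ref{l2}}
(i) Differential entropy is subadditive over rows, and the normal law maximizes it for a given second moment. Hence $M\ge\MI(G;S)\ge(q/2)\sum_i\log_2(1/d_i)$.

(ii) We may assume $T=T_j>0$. Minimizing over $d\in(0,1]$ gives
\[
hd+T\ln(1/d)\ge h\wedge T+T\ln^+(h/T).
\]
Sum over $i$ and take expectations. By \eqref{rate} and the definition of $T$, the logarithmic terms contribute at least $nT(\ln4)\{b-M/(nq)\}=o(n)$ to the lower bound.

\medskip
Let $\kappa=\lambda_{\min}(K)$. On an enlarged probability space write $Z_j=\Omega_j+\sqrt\kappa\,G_j$. Here the $G_j$ are independent standard normal matrices. The array $\Omega$ is an independent centered Gaussian array whose entries have covariance $K-\kappa\Id$ across waves. Both are independent of $(\boldsymbol\zeta,\omega)$. For a compressed algorithm define
\begin{gather*}
\mathcal A=\sigma(\boldsymbol\zeta,\Omega,\omega,S_1,\dots,S_m),\qquad
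\mathcal C_j=\sigma(S_{j-1},\boldsymbol\zeta_j,\Omega,\omega),\\
\hat G_j=E(G_j\mid\mathcal A),\qquad
P_j=q^{-1}E(\hat G_j\hat G_j^T\mid\mathcal C_j).
\end{gather*}
The $n\times n$ matrix $P_j$ plays for a general algorithm the part that the diagonal matrix of inclusion probabilities plays for subsampling.

\begin{lemma}\label{l3}
We have $0\preceq P_j\preceq\Id$. The numbers $d_i=1-(P_j)_{ii}$ satisfy \eqref{rate}, and $\tr P_j\le2M/q$. For square-integrable functions $w_1,\dots,w_m$ of $\zeta$,
\begin{equation}\label{orth}
E\Big\|E\Big(\sum_jG_j^T\mathbf w_j\,\Big|\,\mathcal A\Big)\Big\|^2=q\sum_jE(\mathbf w_j^TP_j\mathbf w_j).
\end{equation}
Moreover, for a fixed square-integrable $w$, we have $E(\mathbf w^TP_j\mathbf w)=o(n)$ in each of the following cases:
\begin{itemize}
\item[(a)] $M=o(np)$ and $E(w\mid\zeta_{\le j})=0$;
\item[(b)] $M=o(n)$ and $E(w\mid\zeta_j)=0$.
\end{itemize}
\end{lemma}

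\pf{Lemma \ref{l3}}
Given $(\boldsymbol\zeta,\Omega,\omega)$, the event that $S_1,\dots,S_m$ take prescribed values has the form $\bigcap_j\{G_j\in A_j\}$. The set $A_j$ depends only on $\boldsymbol\zeta_j$, $\Omega$, $\omega$ and the prescribed values of $S_{j-1}$ and $S_j$. The conditional law of $(G_1,\dots,G_m)$ is therefore a product, and $\hat G_j=E(G_j\mid\mathcal C_j,S_j)$.

Since $G_j$ is independent of $\mathcal C_j$,
\[
q(\Id-P_j)=E\{(G_j-\hat G_j)(G_j-\hat G_j)^T\mid\mathcal C_j\}\succeq0.
\]
Lemma \ref{l2}(i), applied given $\mathcal C_j$, yields \eqref{rate}. Then $\tr P_j\le\sum_i\ln(1/d_i)\le2M/q$.

The matrix $G_j$ is also independent of $(\boldsymbol\zeta,\Omega,\omega,S_1,\dots,S_{j-1})$. Given these variables, $\hat G_j$ has mean zero and $\hat G_j\hat G_j^T$ has mean $qP_j$. The vectors $\hat G_j^T\mathbf w_j$ are thus martingale differences, which proves \eqref{orth}.

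In case (a), the entries of $\mathbf w$ are independent and centered given $\mathcal C_j$ and $\boldsymbol\zeta_{\le j}$. For every $\tau>0$ we get
\[
E(\mathbf w^TP_j\mathbf w)=\sum_iE\{(P_j)_{ii}w(\zeta_i)^2\}\le2\tau^2M/q+nE(w^21_{\{|w|>\tau\}}).
\]
Divide by $n$, let $n\to\infty$, and then let $\tau\to\infty$.

In case (b), note that $\{E(\mathbf w^TP_j\mathbf w)/n\}^{1/2}$ is a seminorm in $w$, dominated by the $L^2$ norm. By truncating and recentering we may assume $|w|\le\tau$. Condition on $(\boldsymbol\zeta_j,\Omega,\omega)$. The entries of $\mathbf w$ are then independent and centered. The matrix $P_j$ is one of at most $2^M$ fixed matrices $P$, each with $0\preceq P\preceq\Id$ and $\tr P\le2M/q$. For such a $P$ and an independent $N\sim N(0,\Id_n)$, Hoeffding's lemma gives
\[
Ee^{\mathbf w^TP\mathbf w/(4\tau^2)}=Ee^{N^TP^{1/2}\mathbf w/(\sqrt2\tau)}\le Ee^{N^TPN/4}=\det(\Id-P/2)^{-1/2}\le2^{\tr P/2}.
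\]
Bounding a maximum by a sum and using Jensen's inequality, we obtain
\[
E(\mathbf w^TP_j\mathbf w)\le4\tau^2(\ln2)(M+M/q)=o(n).
\]

\medskip
For the upper bounds, let $\omega_i$ be i.i.d.\ auxiliary variables. Let $N_i$ be $m\times p$ matrices with i.i.d.\ centered entries of variance one. All of these are independent of each other and of the data. An event is \emph{negligible} if its probability is $o(p/n)$ uniformly over $\mathcal B_n$.

\begin{lemma}\label{l4}
Let $a$ and $e$ be fixed bounded $\R^m$-valued functions, and let
\[
\Psi_i=X_i^Ta(\tilde\zeta_i,\omega_i)+N_i^Te(\tilde\zeta_i,\omega_i),\qquad
\Lambda=I_2-\|s-a\|_K^2-E\|e\|^2>0.
\]
Suppose that, outside a negligible event, an algorithm obtains each $\Psi_i$ as a sum of $m$ terms of the same form, one at each wave. Suppose it uses at most $M-M_0$ bits besides the pilot and the running sum. Then the estimator \eqref{est} shows that $\liminf J_n(M)\ge(1-\varphi)\Lambda$.

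Furthermore, fix $\delta>0$. Outside a negligible event, the law of $\tilde\zeta_i$ given $u$, for $i>n_0$, is within $\delta$ of the law of $\zeta$ in total variation.
\end{lemma}

\pf{Lemma \ref{l4}}
All bounds are uniform over $\mathcal B_n$. Put $t=\|\beta\|$ and $\bar\beta=\beta/t$. Then $E(x_{i1}y_{i1})=\chi(t)\bar\beta$, with $\chi(0)=0$ and $\chi'(t)=E\{N^2g'(tN)\}>0$. Let $D=v-\chi(t)\bar\beta$. The moment bounds in (C2) and the rounding bound give
\[
E\|D\|^4=O(p^2/n^2),\qquad E(\bar\beta^TD)^2=O(1/n+p^2/n^2)=o(p/n).
\]
We also have
\[
\|u-\bar\beta\|\le\frac{2\|D\|}{\chi(t)},\qquad
0\le\|v\|-\chi(t)-\bar\beta^TD\le\frac{\|D\|^2}{2\chi(t)},\qquad
u^T\beta=t-\frac t2\|u-\bar\beta\|^2.
\]
With $Q=\Id-uu^T$ and $\beta^\perp=Q\beta$, it follows that
\begin{equation}\label{pil}
E(\hat t-u^T\beta)^2=o(p/n),\qquad E\|\beta^\perp\|^4=O(p^2/n^2).
\end{equation}
In addition, $(u^T\beta,\|\beta^\perp\|)$ lies in any fixed neighborhood of $(\gamma,0)$ outside a negligible event.

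Condition on the pilot and take $i>n_0$. The vectors $\xi=X_iu$ and $\xi'=X_i\beta^\perp/\|\beta^\perp\|$ are independent $N(0,K)$. If $\beta^\perp=0$, use any unit vector orthogonal to $u$ to define $\xi'$. Then
\[
\eta_i=(u^T\beta)\xi+\|\beta^\perp\|\xi'.
\]
The remaining $p-2$ directions of $X_i$ are independent of $(\xi,\xi',Y_i)$. The statement about total variation now follows from the $L^1$ continuity of $f$ and dominated convergence.

Gaussian integration by parts in $\xi'$, and a direct computation of the second moment, give
\[
E(Q\Psi_i\mid v)=c_n\beta^\perp,\qquad E(\|Q\Psi_i\|^2\mid v)=p\,d_n+O(1).
\]
Here $c_n=E\{a^TKs(\eta_i,Y_i)\mid v\}$ and $d_n=E(a^TKa+\|e\|^2\mid v)$, with $a$ and $e$ evaluated at $(\tilde\zeta_i,\omega_i)$. By (C2), $c_n$ and $d_n$ are bounded continuous functions of $(u^T\beta,\|\beta^\perp\|)$. At $(\gamma,0)$ they equal $c$ and $d=\|a\|_K^2+E\|e\|^2$. Since $\Lambda=2c-d>0$, we have $c>0$ and $c^2/d\ge\Lambda$.

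Therefore, ignoring storage,
\[
E\|\hat\beta-\beta\|^2\le E(\hat t-u^T\beta)^2+E\{(c_n/c-1)^2\|\beta^\perp\|^2\}+\frac{p\{d+o(1)\}}{c^2n_1}
\le\frac{p\{1+o(1)\}}{n_1\Lambda}.
\]
The last step uses \eqref{pil} and the Cauchy--Schwarz inequality.

The same computation shows that the running sums have bounded second moments, as does $v$. They leave the ball of radius $n/p$ only on a negligible event, and otherwise fit in $M_0$ bits. Rounding adds an error $O(p/n)=o(\sqrt{p/n})$. If storage overflows, the algorithm returns zero. The loss is bounded, so negligible events add $o(p/n)$ to the risk.

\medskip
The last lemma is a version of the coding theorem of Li \& Anantharam (2021, Theorem 3). We include the short argument.

\begin{lemma}\label{l5}
An encoder knows a probability density $k_e$, and a decoder knows a probability density $k_d$, with respect to the same $\sigma$-finite measure $\mu$. Both densities may depend on the data. Using a shared seed, the encoder can draw $V$ with conditional density $k_e$ given the data, and store $B$ bits, so that the decoder recovers $V$ except with probability at most $E\min\{1,2^{-B}k_e(V)/k_d(V)\}$.
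\end{lemma}

\pf{Lemma \ref{l5}}
Condition on the data. Let the seed be a Poisson process $\{(V_l,\tau_l)\}$ with intensity $\mu(dv)\,d\tau$ on $\tau>0$. Give each point an independent uniform $B$-bit tag. The encoder selects the point $(V,\tau)$ minimizing $\tau_l/k_e(V_l)$ and stores its tag. The decoder minimizes $\tau_l/k_d(V_l)$ among the points with that tag.

By the mapping theorem, $V$ has density $k_e$, and $\tau/k_e(V)$ is an independent standard exponential variable. Given the selected point, the other points form a Poisson process restricted to a subset of the space. The expected number of them that have the same tag and satisfy $\tau_l/k_d(V_l)\le\tau/k_d(V)$ is at most $2^{-B}\tau/k_d(V)$. Averaging over $\tau$ given $V$ proves the bound.

\subsection*{The proofs of the theorems}

\pf{Theorem \ref{t1}}
We begin with the lower bounds on the risk. Lemma \ref{l1} always gives $\limsup J_n\le I_2$. Let $\ell=0$ and $M=o(n)$, or let $\ell=1$ and $M=o(np)$. Put $a=\Pi_\ell s$ and $w=K(s-a)$. The orthogonality of $s-a$ to $\mathcal L_\ell$ means that, for each $j$, $E(w_j\mid\zeta_j)=0$ if $\ell=0$, and $E(w_j\mid\zeta_{\le j})=0$ if $\ell=1$.

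Since $E(G_j\mid Z)=\sqrt\kappa\sum_k(K^{-1})_{jk}Z_k$, we have
\[
U-\sum_jZ_j^T\mathbf a_j=E\Big(\kappa^{-1/2}\sum_jG_j^T\mathbf w_j\,\Big|\,Z,\boldsymbol\zeta,\omega\Big).
\]
The field $\sigma(S_m,\omega)$ is contained in both $\sigma(Z,\boldsymbol\zeta,\omega)$ and $\mathcal A$. The triangle inequality and Lemma \ref{l3} therefore give
\[
\{E\|E(U\mid S_m,\omega)\|^2\}^{1/2}\le\sqrt{nqI_\ell}+\Big\{\frac q\kappa\sum_jE(\mathbf w_j^TP_j\mathbf w_j)\Big\}^{1/2}=\sqrt{nq}\,\{\sqrt{I_\ell}+o(1)\}.
\]
By Lemma \ref{l1}, $\limsup J_n\le I_\ell$. By \eqref{pil}, the pilot $\hat tu$ alone has risk $O(p/n)$ and needs only $M_0$ bits. Hence $I_0>0$.

Now consider Algorithm 1. The error $\check x-x$ is uniform on $[-\Delta/2,\Delta/2]$ and independent of the data. So $\Psi_i$ has the form in Lemma \ref{l4}, with $\omega_i$ the level, and
\[
\Lambda=\sum_\ell\pi_\ell\Lambda_\ell,\qquad
\Lambda_\ell=I_2-\|s-a^{(\ell)}\|_K^2-1_{\{\ell=2\}}\frac{\Delta^2}{12}E\|a^{(2)}\|^2.
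\]
Take $a^{(\ell)}$ close to $\Pi_\ell s$ and $\Delta$ small. Then $\Lambda_\ell$ is arbitrarily close to $I_\ell$.

A unary code stores each rounded covariate in at most $|x|/\Delta+3$ bits. By Chebyshev's inequality, with probability $1-O(1/n)$ the storage is at most
\begin{equation}\label{cost}
M_0+C_1(\pi_1+\pi_2)n+C_2\pi_2np.
\end{equation}
Here $C_1$ depends only on $m$ and the partition, and $C_2$ only on $m$ and $\Delta$. A probability $O(1/n)$ is negligible because $p\to\infty$. In each of the three cases, \eqref{cost} with $\pi_\ell=1$ is eventually at most $M$. Apply Lemma \ref{l4} and let $\varphi\to0$.

\pf{Theorem \ref{t2}}
Necessity follows from the lower bounds just proved, applied along subsequences.

If $I_0<I_1$ and $\liminf M/n>0$, fix $a^{(1)}$ with $\Lambda_1>I_0$. Take $\pi_2=0$, and take $\pi_1>0$ so small that \eqref{cost} is eventually at most $M$. Improving $a^{(0)}$ costs no storage. We can thus make $\Lambda_0$ so close to $I_0$, and $\varphi$ so small, that $(1-\varphi)\Lambda>I_0$.

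If $I_1<I_2$ and $\liminf M/(np)>0$, fix $a^{(2)}$ and $\Delta$ with $\Lambda_2>I_1$. Take $\pi_0=0$ and $\pi_2>0$ small. Improving $a^{(1)}$ costs only $O(n)=o(np)$ bits, and we conclude in the same way.

\pf{Theorem \ref{t3}}
For the lower bound on the risk, let
\[
\mathcal H_j=\sigma(S_{j-1},Z_j,\dots,Z_m,\boldsymbol\zeta,\omega).
\]
These fields decrease in $j$. The score $U$ is $\mathcal H_1$-measurable, and $S_m$ is $\mathcal H_m$-measurable. Hence
\begin{equation}\label{tele}
E\|E(U\mid S_m,\omega)\|^2\le nqI_2-\sum_{j<m}E\|E(U\mid\mathcal H_j)-E(U\mid\mathcal H_{j+1})\|^2.
\end{equation}
Fix $j<m$. Put $A=\sum_{k<j}Z_k^T\mathbf s_k+Z_j^T\mathbf s_j^-$ and $\hat Z_j=E(Z_j\mid\mathcal H_{j+1})$. Then
\[
E(U\mid\mathcal H_j)-E(U\mid\mathcal H_{j+1})=\{E(A\mid\mathcal H_j)-E(A\mid\mathcal H_{j+1})\}+(Z_j-\hat Z_j)^T\mathbf s_j^+.
\]

By (C4), $A$ is a function of $(Z,\boldsymbol\zeta_{\le j},\omega)$, and so are $S_{j-1}$ and $S_j$. Given $\boldsymbol\zeta_{\le j}$, the later $\boldsymbol\zeta_k$ are independent of $(Z,\omega)$. The term in braces and $\hat Z_j$ are therefore functions of $(Z,\boldsymbol\zeta_{\le j},\omega)$ too. Given these variables, the entries of $\mathbf s_j^+$ are independent and centered, with variances $h_{ij}$. So the $j$th term of the sum in \eqref{tele} is at least
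\[
\sum_iE(h_{ij}\|z_{ij}-\hat z_{ij}\|^2)=q(1-\theta^2)\sum_iE(h_{ij}d_i),
\]
where
\[
d_i=\frac{E(\|z_{ij}-\hat z_{ij}\|^2\mid Z_{j+1},\dots,Z_m,\boldsymbol\zeta,\omega)}{q(1-\theta^2)}.
\]
Under this conditioning $(Z_j-\theta Z_{j+1})/\sqrt{1-\theta^2}$ is standard normal, and $\mathcal H_{j+1}$ adds only $S_j$. Thus the $d_i$ satisfy \eqref{rate}. Lemmas \ref{l2}(ii) and \ref{l1} give $\limsup J_n\le I_2-(1-\theta^2)\sum_{j<m}E(h_j\wedge T_j)$. In particular this number is positive, by Theorem \ref{t1}.

For the upper bound, fix a small $\delta>0$. Let $\bar s_j^\pm$ and $b_j$ be the conditional expectations of $s_j^\pm$ and $(1-\delta)\log_4^+(h_j/T_j)$ given the labels of the waves on which they depend. Take $b_j=0$ if $T_j=0$. Then $Eb_j\le(1-\delta)b$. Refine the partition and then let $\delta\to0$. By martingale convergence and dominated convergence,
\[
\bar s_j^\pm\to s_j^\pm\ \text{in }L^2,\qquad E\{h_j(1-\lambda_j)\}\to E(h_j\wedge T_j).
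\]

We check that the messages fit. Apply Lemma \ref{l5} at wave $j$, with a separate seed for each wave. The densities are products over the individuals with $b_{ij}>0$, who are known to the decoder from the labels. The factors of $k_e$ are $N(x_{ij},\sigma_{ij}^2\Id)$, and those of $k_d$ are $N(\theta x_{i,j+1},(\sigma_{ij}^2+1-\theta^2)\Id)$. The contribution of such an individual to $\log_2(k_e/k_d)$ is
\[
p\,b_{ij}+\frac{\log_2e}2\left\{\frac{\|\check x_{ij}-\theta x_{i,j+1}\|^2}{\sigma_{ij}^2+1-\theta^2}-\|N_{ij}\|^2\right\}.
\]

Given the pilot, the contributions of the individuals $i>n_0$ are i.i.d.\ with second moment $O(p^2)$. The labels depend on $X_i$ only through two directions, and the expression in braces has mean zero in all the others. The mean contribution is therefore $pE(b_{ij}\mid u)+O(1)$. By the last part of Lemma \ref{l4}, this is at most $(1-2\delta/3)bp$ outside a negligible event.

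Take $B=\lceil(1-\delta/3)bnp\rceil$. Chebyshev's inequality bounds the conditional probability of $\log_2(k_e/k_d)>B-n$ by $O(1/n)$. By Lemma \ref{l5}, decoding errors are negligible. The total storage is $M_0+O(n)+B\le M$.

Let $\iota_j$ be the $j$th unit vector of $\R^m$. The function \eqref{psi} has the form in Lemma \ref{l4}, with
\begin{gather*}
a=\sum_j\bar s_j^-\iota_j+\sum_{j<m}\bar s_j^+\{\lambda_j\iota_j+(1-\lambda_j)\theta\iota_{j+1}\},\\
e_j^2=(1-\theta^2)\lambda_j(1-\lambda_j)(\bar s_j^+)^2\quad(j<m),\qquad e_m=0.
\end{gather*}
Replacing $\bar s_j^\pm$ by $s_j^\pm$ changes $\Lambda$ by an arbitrarily small amount, uniformly in the $\lambda_j$. After this replacement,
\[
s-a=\sum_{j<m}(1-\lambda_j)s_j^+(\iota_j-\theta\iota_{j+1}).
\]
The summands are martingale differences, and $(\iota_j-\theta\iota_{j+1})^TK(\iota_j-\theta\iota_{j+1})=1-\theta^2$. Hence
\[
I_2-\Lambda=(1-\theta^2)\sum_{j<m}E\big[h_j\{(1-\lambda_j)^2+\lambda_j(1-\lambda_j)\}\big]=(1-\theta^2)\sum_{j<m}E\{h_j(1-\lambda_j)\}.
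\]
Lemma \ref{l4} completes the proof.

\pf{Theorem \ref{t4}}
Choosing between two kernels by an independent coin, recorded in $V$, shows that $F_j$ is concave. It is bounded, hence continuous on $(0,\infty)$. Since $K=\Id$, we have $G_j=Z_j$. Define
\begin{gather*}
U_j=\sum_{k\le j}Z_k^T\mathbf s_k^-+\sum_{k<j}Z_k^T\mathbf s_k^+,\qquad
\Gamma_j=E\|E(U_j\mid\mathcal K_j)\|^2,\\
\mathcal K_j'=\sigma(S_{j-1},\boldsymbol\zeta_j,\omega),\qquad
\mathcal K_j=\mathcal K_j'\vee\sigma(Z_j).
\end{gather*}
Then $\Gamma_1=nqF_1$, $U_m=U$, and $E\|E(U\mid S_m,\omega)\|^2\le\Gamma_m$. The matrix $Z_{j+1}$ is independent of $(Z_1,\dots,Z_j,\boldsymbol\zeta,\omega)$, so
\begin{equation}\label{rec}
\Gamma_{j+1}=E\|E(U_j+Z_j^T\mathbf s_j^+\mid\mathcal K_{j+1}')\|^2+qE\|E(\mathbf s_{j+1}^-\mid\mathcal K_{j+1}')\|^2.
\end{equation}

We have $\mathcal K_{j+1}'\subset\mathcal K_j\vee\sigma(\boldsymbol\zeta_{j+1})$. By the Markov property, $\boldsymbol\zeta_{j+1}$ is independent of $U_j$ given $\mathcal K_j$. Therefore $E\|E(U_j\mid\mathcal K_{j+1}')\|^2\le\Gamma_j$. Since $\mathcal K_{j+1}'\subset\mathcal A$, case (a) of Lemma \ref{l3} gives $E\|E(Z_j^T\mathbf s_j^+\mid\mathcal K_{j+1}')\|^2=o(nq)$. As $\Gamma_j=O(nq)$, the first term of \eqref{rec} is at most $\Gamma_j+o(nq)$.

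For the second term, let $V_i=(S_j,\omega,(\zeta_{l,j+1})_{l\ne i})$. Then $V_i$ is independent of $\zeta_{i,j+1}$ given $\zeta_{ij}$. The $\zeta_{ij}$ are independent over $i$ given $(\boldsymbol\zeta_{j+1},\omega)$, so
\[
\sum_i\MI(V_i;\zeta_{ij}\mid\zeta_{i,j+1})=\sum_i\MI(S_j;\zeta_{ij}\mid\boldsymbol\zeta_{j+1},\omega)\le\MI(S_j;\boldsymbol\zeta_j\mid\boldsymbol\zeta_{j+1},\omega)\le M.
\]
By concavity, the second term of \eqref{rec} is at most $nqF_{j+1}(M/n)$. Summing over $j$ and applying Lemma \ref{l1} gives $\limsup J_n\le\sum_jF_j(\alpha)$.

Conversely, for each $j\ge2$ choose $V_j$ with $\MI(V_j;\zeta_{j-1}\mid\zeta_j)<\alpha$ that nearly attains $F_j(\alpha)$. We may assume that $V_j$ takes finitely many values. Indeed, quantization does not increase the information, and it preserves the conditional expectation in the limit by martingale convergence.

Let $k_e(\cdot\mid\zeta_{j-1})$ be the kernel of $V_j$. Let $k_d(\cdot\mid\zeta_j)$ be the conditional law of $V_j$ given $\zeta_j$, mixed with the uniform law with weight $\delta$. Then $\log_2(k_e/k_d)$ is bounded above, and its mean is less than $\alpha$ for small $\delta$. By truncating from below, it is dominated by a bounded function whose mean is still less than $\alpha$.

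Apply Lemma \ref{l5} to the products of these kernels over $i>n_0$, evaluated at $\tilde\zeta_i$. By the last part of Lemma \ref{l4} and Chebyshev's inequality, a message of $\alpha'n$ bits, for some $\alpha'<\alpha$, delivers all the $V_{ij}$ to wave $j$ outside a negligible event. The message is then erased, so the storage is $M_0+\alpha'n\le M$.

In Lemma \ref{l4} take $e=0$. Let $a_1$ be a truncation of $s_1^-$, and let $a_j$ be a truncation of $E(s_j^-\mid\zeta_j,V_j)$ for $j\ge2$. Since $E(a_js_j^+)=0$,
\[
\Lambda=\sum_j\{2E(a_js_j^-)-Ea_j^2\},
\]
which can be made arbitrarily close to $\sum_jF_j(\alpha)$.

\pf{Theorem \ref{t5}}
We have $U-E(U\mid\mathcal A)=\sqrt\kappa\sum_j(G_j-\hat G_j)^T\mathbf s_j$. By \eqref{orth},
\[
nqI_2-E\|E(U\mid\mathcal A)\|^2=\kappa q\sum_jE\{\mathbf s_j^T(\Id-P_j)\mathbf s_j\}\ge\kappa q\sum_{j<m}\sum_iE[h_{ij}\{1-(P_j)_{ii}\}].
\]
The inequality holds because, given $\mathcal C_j$ and $\boldsymbol\zeta_{\le j}$, the entries of $\mathbf s_j$ are independent with variances $h_{ij}$. Lemmas \ref{l3}, \ref{l2}(ii) and \ref{l1} now give the first claim.

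If $K=\Id$, run Algorithm 2 with $\theta=0$, but keep all $m-1$ messages and add the second sum in \eqref{psi} at the last wave. This uses at most $(m-1)M$ bits. The proof of the upper bound in Theorem \ref{t3} applies. The terms $(1-\lambda_j)s_j^+\iota_j$ are now orthogonal because $K=\Id$, so the Markov property is not needed.

Finally, $I_1<I_2$ means that $s\notin\mathcal L_1$, so some $h_j$ is not almost surely zero. The first claim is then strictly below $I_2$ for every finite $b$. Since $J_n(M)$ is nondecreasing in $M$, it cannot tend to $I_2$ along a subsequence on which $M/(np)$ is bounded. The converse is part of Theorem \ref{t1}.

\pf{\eqref{lin} and \eqref{ar1}}
In the normal linear model, let $W_0$ and $W_1$ minimize $\|s-W\epsilon\|_K$ over diagonal and lower triangular matrices $W$. By the normal equations, $\{K(s-W_0\epsilon)\}_j$ is uncorrelated with $\epsilon_j$, and $\{K(s-W_1\epsilon)\}_j$ is uncorrelated with $\epsilon_{\le j}$. These variables are jointly normal and independent of $\eta$. Hence $\Pi_\ell s=W_\ell\epsilon$.

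The value $I_\ell$ is the maximum of $2\tr(W^TK)-\tr(W^TKWR)$ over the corresponding class, which gives $I_0$ and $I_2$. If $K=\Id$, then $(\Pi_1s)_j=E(s_j\mid\epsilon_{\le j})$ is the $j$th innovation divided by its variance, which gives $I_1$. Also, $s\in\mathcal L_1$ only if the symmetric matrix $R^{-1}$ is lower triangular, that is, diagonal.

For AR(1) errors and $K=\Id$, put $h=\rho^2/(1-\rho^2)$. Then $I_\ell=m+\ell(m-1)h$. For $j<m$ we have $h_j=h$ and $T_j=4^{-b}h$. Further, $F_1=1$, and for $j\ge2$,
\[
s_j^-=\epsilon_j-\frac{\rho}{\sqrt{1-\rho^2}}\,\xi,\qquad \xi=\frac{\epsilon_{j-1}-\rho\epsilon_j}{\sqrt{1-\rho^2}}.
\]
The variable $\xi$ is standard normal and independent of $\zeta_j$. The entropy bound used in Lemma \ref{l2} gives $E\Var(\xi\mid\zeta_j,V)\ge4^{-\alpha}$ for every admissible $V$. Equality is attained by taking $V$ to be $\epsilon_{j-1}$ plus normal noise of suitable variance. Thus $F_j(\alpha)=1+h(1-4^{-\alpha})$.

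Every subsequence has a further subsequence along which $M/n$ and $M/(np)$ converge in $[0,\infty]$. Along it, one of Theorems \ref{t1}, \ref{t3} and \ref{t4} applies and gives \eqref{ar1}.

\end{document}
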